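\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\la}{\lessapprox}
\newcommand{\ga}{\gtrapprox}

\newtheorem{thm}{Theorem}
\newtheorem{lma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{Flow matching achieves minimax rates for discontinuous densities\\ when trained beyond statistical accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

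\begin{document}
\maketitle

\begin{abstract}
Flow matching (FM) and diffusion models can share a learned vector field. The former samples with an ODE and the latter with an SDE. This paper shows when the difference matters statistically. The target density lies in a Besov space $B^s_{p',q'}$ on a $d$-dimensional cube, with $p'\ge2$, and is bounded above and below. The networks are bounded and $C/t$-Lipschitz, and the training loss is minimized up to a tolerance $\varepsilon^2$. We prove that, up to logarithms, the $r$-Wasserstein error of FM ($1\le r\le 2$) is at most $n^{-(s+1)/(2s+d)}+\varepsilon^{\alpha}$. Accurately trained FM is thus minimax optimal for every $s>0$, for affine as well as diffusion paths. The exponent $\alpha$ equals $1$ for $s>d/p'$ and drops to $(1+sp'/r)/(d+sp'/2)$ once the density may be discontinuous. This value is sharp for $d-1\le sp'\le d$. In particular, three extra ReLU units that cost only $1/n$ in training loss can destroy the minimax rate. The SDE sampler built from the same networks has $\alpha=1$ in $W_1$ for every $s$.
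\end{abstract}

\section{Introduction}

Flow matching (FM) fits a vector field by least squares and generates samples by integrating an ordinary differential equation (ODE) from Gaussian noise \citep{lipman,av,liu}. The same field defines a stochastic differential equation (SDE), which is the sampler of a diffusion model. It is natural to ask whether the deterministic sampler pays a statistical price.

\citet{oko} proved that diffusion models almost attain the minimax $W_1$ rate for Besov densities. \citet{fuku} stated the counterpart for FM in $W_2$. They use one network for each dyadic time interval, and ask only that it be bounded and $C/t$-Lipschitz, where $t$ is the time remaining. Their rate is almost optimal when the noise level decays like $\sqrt t$, and is slower for the affine path. \citet{kt} then observed that the proof omits a Gr\"onwall factor, which for this class is a power of the sample size $n$. Subsequent work avoids the factor by assuming a H\"older density and imposing a one-sided Lipschitz constraint \citep{sal,gj}, or compensates for it with exponentially large networks \citep{kt}. These results leave the original question open, both for the original network class and for discontinuous densities of general smoothness.

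The answer turns out to depend on the optimization error. A standard principle says that an empirical risk need not be minimized more accurately than its statistical error \citep{bb}. We show that the diffusion sampler obeys this principle, and that FM can violate it as soon as the density may be discontinuous. The results are the following.
\begin{itemize}
\item Accurately trained FM attains the minimax rate in $W_r$, $1\le r\le2$, up to logarithms, for all $s>0$ and $p'\ge2$. The rate is the same for all noise schedules $\sigma_t\asymp t^\kappa$ with $\kappa\ge1/2$.
\item A training tolerance $\varepsilon^2$ adds an error $\varepsilon^\alpha$. The exponent jumps at $s=d/p'$, and we determine it exactly whenever $sp'\ge d-1$.
\item For $d\ge3$ and $s<d/p'$, there are nearly minimizing networks whose SDE sampler is minimax optimal in $W_1$, while their ODE sampler is slower by a power of $n$.
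\end{itemize}

\section{Flow matching}

Time runs from $t=1$ (noise) down to $t=0$ (data). The target $P_0$ has density $p_0$ on $I^d=[-1,1]^d$, with $d\ge2$. We observe an i.i.d.\ sample $Y_1,\dots,Y_n$ from $P_0$, with empirical measure $P^n$.

\subsection{Review of flow matching}

Let $\mu$ be a probability on $I^d$, and let $Y\sim\mu$ and $Z\sim N_d(0,I)$ be independent. Write $P^\mu_t$ and $p^\mu_t$ for the law and density of $m_tY+\sigma_tZ$, and $\E^\mu_{t,x}$ for the expectation given $m_tY+\sigma_tZ=x$. The flow of
\[
v^\mu_t(x)=\E^\mu_{t,x}[m_t'Y+\sigma_t'Z]
\]
carries $P^\mu_1=N_d(0,I)$ to $P^\mu_t$. We omit the superscript when $\mu=P_0$, and write $n$ in its place when $\mu=P^n$. The training loss of a field $\phi$ on a time interval $J$ is
\begin{equation}\label{eq:loss}
\widehat L_J(\phi)=\frac1n\sum_{i=1}^n\int_J\E_Z\|\phi_t(m_tY_i+\sigma_tZ)-m_t'Y_i-\sigma_t'Z\|^2dt
=\int_J\|\phi_t-v^n_t\|^2_{L^2(p^n_t)}dt+\widehat L_J(v^n).
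\end{equation}
Given a trained field $\hv$, FM solves $\frac{d}{dt}\hX_t=\hv_t(\hX_t)$ from $\hX_1\sim N_d(0,I)$. The law of $\hX_t$ is denoted by $\hP_t$.

\subsection{Path construction}

The mean $m_t$ decreases from $m_0=1$ to $m_1=0$, and the noise level $\sigma_t$ increases from $\sigma_0=0$ to $\sigma_1=1$. Put $w_t=\sigma_t'm_t-m_t'\sigma_t$. Bayes' formula gives
\begin{equation}\label{eq:v}
v^\mu_t(x)=\frac{\sigma_t'}{\sigma_t}x-\frac{w_t}{\sigma_t}\E^\mu_{t,x}Y,\qquad
-\nabla v^\mu_t(x)=-\frac{\sigma_t'}{\sigma_t}I+\frac{w_tm_t}{\sigma_t^3}\Cov^\mu_{t,x}(Y),
\end{equation}
and $\nabla\log p^\mu_t(x)=-\E^\mu_{t,x}Z/\sigma_t=(m_t'x-m_tv^\mu_t(x))/(\sigma_tw_t)$. Consequently the reverse-time SDE
\begin{equation}\label{eq:sde}
d\widetilde X_t=\{(1+m_t)\hv_t(\widetilde X_t)-m_t'\widetilde X_t\}dt+\sqrt{2\sigma_tw_t}\,d\bar B_t,\qquad \widetilde X_1\sim N_d(0,I),
\end{equation}
also has the marginals $P^\mu_t$ when $\hv=v^\mu$ \citep[cf.][]{abv}. We call \eqref{eq:sde} the diffusion sampler of $\hv$, and denote its marginals by $\widetilde P_t$.

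\section{Convergence rate of flow matching}

Let $p_0\in B^s_{p',q'}(I^d)$, and let $W_r$ be the $r$-Wasserstein distance. For $p'=r=2$ and $q'=\infty$, the results read as follows.

\begin{thm}[Informal]
Let $p_0$ be bounded above and below, and train time-divided, $C/t$-Lipschitz networks to within $\varepsilon^2$ of the minimal loss. Then, up to logarithms and with high probability,
\[
W_2(\hP_{T_0},P_0)\lesssim n^{-\frac{s+1}{2s+d}}+
\begin{cases}\varepsilon,& s>d/2,\\ \varepsilon^{\frac{s+1}{s+d}},& s\le d/2,\end{cases}
\]
where $T_0$ is a small stopping time. For $(d-1)/2\le s\le d/2$, the exponent $\frac{s+1}{s+d}$ cannot be increased. The diffusion sampler satisfies $W_1(\widetilde P_{T_0},P_0)\lesssim n^{-\frac{s+1}{2s+d}}+\varepsilon$ for all $s>0$.
\end{thm}

The first term is unavoidable.

\begin{prop}[{\citealp[Theorem 3]{nwb}}]
Let $d\ge2$, $s>0$ and $r,p',q'\ge1$. Over a sufficiently large ball of densities in $B^s_{p',q'}(I^d)$, the minimax $W_r$ risk is at least $c\,n^{-(s+1)/(2s+d)}$. The densities used in the proof are uniformly close to the uniform density.
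\end{prop}

\subsection{Kernel density estimation and training accuracy}

Near a discontinuity of $p_0$, the exact flow can stretch distances by almost $\sigma_t^{1-d}$ between times $1$ and $t$. An early error in the vector field is then strongly amplified. The sampling error $v^n-v$ is nevertheless harmless. Indeed, by \eqref{eq:loss}, a well-trained network at high noise levels is almost equal to $v^n$. The flow of $v^n$ produces the kernel density estimator $P^n_t$, which is close to $P_t$ however far individual trajectories have moved. An optimization error has no such structure, and its amplification does reach the generated distribution.

We therefore compare $\hv$ with $v^n$ above the noise level $h=n^{-1/(2s+d)}$, and with $v$ below it. In the second phase the networks remove the bias of the kernel estimator. Stretching then affects too little mass to change the rate.

\subsection{Related works}

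The estimator is that of \citet{fuku}, up to logarithmic or $n^{\delta}$ factors in the network sizes and the way time is encoded. Its time division goes back to \citet{oko}. The use of the empirical flow as a reference is due to \citet{kt}. They obtain the optimal $W_1$ rate for $s\le1$ without a lower bound on the density, using networks of exponential size.

The closest positive result is that of \citet{gj}. They prove the optimal $W_2$ rate on the cube for $d\ge3$ and H\"older smoothness $s\ge1$, under a time-integrable one-sided Lipschitz constraint. They also treat finitely many noise draws and numerical integration, which we do not. One-sided bounds likewise underlie \citet{sal} and \citet{steph}. For the densities in our lower bound, even the true field violates such a constraint.

General error bounds for FM are exponential in a Lipschitz constant \citep{av,bdd}, and \citet{cep} prove stability of the flow map when that map is Lipschitz. On the negative side, small Lipschitz errors need not give closeness in total variation or KL divergence \citep{kt,hlh}, and Euler discretization can diverge through rare trajectories in the far tail \citep{zhou}. Our lower bound concerns the exact ODE in Wasserstein distance. Its source is the geometry of a fixed bounded density.

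\section{Theoretical details}

We write $a\la b$ if $a\le C(\log n)^Cb$. The constants $C,c>0$ depend only on the constants in the assumptions, and $n$ is always sufficiently large. ``With high probability'' means with probability $1-O(n^{-3}\log n)$ over the sample. We write $\dist$ for Euclidean distance and $\mathbf e_i$ for the coordinate vectors.

\subsection{Problem setting}

Let $h=n^{-1/(2s+d)}$ and $N=h^{-d}$, so that the minimax rate is $h^{s+1}\ge n^{-1/2}$. With $\kappa$ as in (A2) below, let $T_*$ and $T_0$ be the largest powers of $1/2$ such that $T_*^\kappa\le h$ and $T_0^\kappa\le1/n$. Divide $[T_0,1]$ into the $O(\log n)$ dyadic blocks $J=[t_J,2t_J]$, and put $\sigma_J=\sigma_{t_J}$. A block is \emph{coarse} if $t_J\ge T_*$ and \emph{fine} otherwise.

Let $\cF_J$ be the set of Borel fields on $\R^d\times J$ with
\begin{equation}\label{eq:class}
\sup_x\|\phi_t(x)\|\le C_Lt^{\kappa-1}\sqrt{\log n},\qquad \mathrm{Lip}(\phi_t)\le C_L/t\qquad(t\in J).
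\end{equation}
Let $\cH_J$ consist of the members of $\cF_J$ of the form $m_t'\psi_1(x,m_t,\sigma_t)+\sigma_t'\psi_2(x,m_t,\sigma_t)$. Here $(\psi_1,\psi_2)$ is a ReLU network of depth at most $\log^An$, with weights bounded by $\exp(\log^An)$, and with width and number of nonzero weights at most $\max(\sigma_J,h)^{-d}\log^An$. Given a model $\cG_J$ for each block, the set of $\varepsilon^2$-minimizers is
\[
\cS(\varepsilon)=\Bigl\{\hv:\ \hv|_J\in\cG_J\ \text{ and }\ \widehat L_J(\hv)\le\inf_{\cG_J}\widehat L_J+\varepsilon^2\ \text{ for every block }J\Bigr\}.
\]
The stability exponent is
\begin{equation}\label{eq:alpha}
\alpha_r(b)=\begin{cases}1,&b>d,\\[2pt] \dfrac{1+b/r}{d+b/2},&0<b\le d.\end{cases}
\end{equation}
For $1\le r\le2$ it lies in $[1/d,1]$. From now on $b=sp'$, $\alpha=\alpha_r(b)$, and $1\le r\le 2$.

\subsection{Assumptions}

\begin{itemize}
\item[(A1)] $C_0^{-1}\le p_0\le C_0$ on $I^d$ and $\|p_0\|_{B^s_{p',q'}(I^d)}\le C_0$, where $s>0$, $2\le p'\le\infty$ and $1\le q'\le\infty$.
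\item[(A2)] The functions $m,\sigma$ are continuous on $[0,1]$ and $C^1$ on $(0,1]$. For some $\kappa\ge1/2$ and $D_0>0$,
\[
\sigma_t\ge D_0^{-1}t^\kappa,\qquad w_t\ge D_0^{-1}t^{\kappa-1},\qquad \sigma_t'+|m_t'|\le D_0t^{\kappa-1}.
\]
\item[(A3)] $\cG_J=\cH_J$ on fine blocks, and $\cH_J\subset\cG_J\subset\cF_J$ on coarse blocks. The constants $C_L$ and $A$ are large enough in terms of those in (A1) and (A2).
\end{itemize}

Assumption (A2) holds for the affine path $m_t=1-t$, $\sigma_t=t$, with $\kappa=1$. It also holds for the diffusion path $m_t=1-t$, $\sigma_t^2=1-m_t^2$, with $\kappa=1/2$. It implies $\sigma_t\asymp t^\kappa$ and $1-m_t\le C\sigma_t$. In particular, $t\ge c$ and $\sigma_t\ge c$ whenever $m_t\le1/2$. Assumption (A3) allows the coarse networks to be arbitrarily large.

\subsection{Generalization bound}

The \emph{reference measure} of a block is $\mu=P^n$ if the block is coarse and $\mu=P_0$ if it is fine. Define
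\[
\cR_J(\phi)=\int_J\|\phi_t-v^\mu_t\|^2_{L^2(p^\mu_t)}dt,\qquad
E_{\rm c}=\sum_{J\ \rm coarse}\sqrt{|J|\cR_J(\hv)},\qquad
E_{\rm f}=\sum_{J\ \rm fine}\sqrt{|J|\cR_J(\hv)}.
\]
The following theorem replaces Gr\"onwall's inequality. It is proved in Appendix \ref{app:stab}.

\begin{thm}\label{thm:stab}
Assume (A1) and (A2). With high probability, every $\hv$ that satisfies \eqref{eq:class} on all blocks obeys
\begin{align}
W_r(\hP_{T_*},P^n_{T_*})&\la E_{\rm c}+E_{\rm c}^\alpha+n^{-1},\label{eq:stab1}\\
W_r(\hP_{T_0},P_{T_0})&\la W_r(\hP_{T_*},P_{T_*})+E_{\rm f}+h^{s+1}.\label{eq:stab2}
\end{align}
\end{thm}

\subsubsection{Approximation error}

Put $\zeta_i=\zeta_i(t,x)=(|x_i|-m_t)_+/\sigma_t$, so that $\dist(x,m_tI^d)=\sigma_t\|\zeta\|$. We work on the boxes
\[
D_t=\{x:\|\zeta\|_\infty\le\sqrt{8d\log n}\},\qquad D_t^+=\{x:\|\zeta\|_\infty\le\sqrt{8d\log n}+1\}.
\]
For every $\mu$ on $I^d$, the Gaussian tail bound and Jensen's inequality give
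\begin{equation}\label{eq:tail}
P^\mu_t(\R^d\setminus D_t)\le2dn^{-4d},\qquad \|v^\mu_t\|_{L^k(p^\mu_t)}\le C\sqrt k\,t^{\kappa-1}\quad(k\ge1).
\end{equation}

\begin{lma}\label{lma:approx}
Assume (A1)--(A3). With high probability, each $\cH_J$ contains a field $\phi^J$ with the following properties.
\begin{itemize}
\item[(i)] If $J$ is coarse, then $\|\phi^J_t-v^n_t\|\le t^{\kappa-1}n^{-d}$ on $D_t^+$, and $\cR_J(\phi^J)\la n^{-2d}$.
\item[(ii)] If $J$ is fine, then $\cR_J(\phi^J)\la h^{2s}\int_Jt^{2\kappa-2}dt$.
\end{itemize}
These fields meet the constraints even with $C_L/2$ and $A-1$ in place of $C_L$ and $A$.
\end{lma}

The proof is in Appendix \ref{app:nn}.

\subsubsection{Estimation error}

\begin{lma}\label{lma:risk}
Assume (A1)--(A3). With high probability, $W_2(P^n_{T_*},P_{T_*})\la h^{s+1}$, and for all $\varepsilon\ge0$ and $\hv\in\cS(\varepsilon)$,
\[
E_{\rm c}\la\varepsilon+n^{-d},\qquad E_{\rm f}\la\varepsilon+h^{s+1}.
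\]
\end{lma}

The proof is in Appendix \ref{app:risk}. The bound on $E_{\rm c}$, the only quantity that is raised to the power $\alpha$, contains no statistical term.

\subsection{Convergence rate under Wasserstein distance}

\begin{thm}[Main result: upper bound]\label{thm:upper}
Assume (A1)--(A3). With high probability, for all $\varepsilon\in[0,1]$ and all $\hv\in\cS(\varepsilon)$,
\[
W_r(\hP_{T_0},P_0)\la n^{-\frac{s+1}{2s+d}}+\varepsilon^{\alpha_r(sp')}.
\]
The same bound holds in expectation for any measurable choice of $\hv\in\cS(\varepsilon)$.
\end{thm}

\begin{proof}
Since $1/d\le\alpha\le1$, Lemma \ref{lma:risk} and \eqref{eq:stab1} give $W_r(\hP_{T_*},P^n_{T_*})\la\varepsilon^\alpha+n^{-1}$. Hence $W_r(\hP_{T_*},P_{T_*})\la\varepsilon^\alpha+h^{s+1}$. By \eqref{eq:stab2}, this bound also holds at time $T_0$. Coupling $Y$ with $m_{T_0}Y+\sigma_{T_0}Z$ gives $W_2(P_{T_0},P_0)\le C/n$. For the expectation, note that \eqref{eq:class} always implies $W_r(\hP_{T_0},P_0)\le C\sqrt{\log n}$.
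\end{proof}

\begin{thm}[Main result: lower bound]\label{thm:lower}
Let $sp'\le d$, with $q'=\infty$ if $sp'=d$, and fix a path satisfying (A2). Consider either of the following cases.
\begin{itemize}
\item[(i)] The models are any that satisfy (A3), for example $\cG_J=\cH_J$, and $\bar b=d$.
\item[(ii)] The models satisfy (A3) with $\cG_J=\cF_J$ on coarse blocks, and $\bar b=\max(sp',d-1)$.
\end{itemize}
Let $\varepsilon=n^{-a}$ with $0<a\,\alpha_r(\bar b)<\frac{s+1}{2s+d}$. For every $\delta>0$, there are a constant $C_0$ and a density $p_0$ satisfying (A1), both independent of $n$, such that with high probability some $\hv\in\cS(\varepsilon)$ has
\[
W_r(\hP_{T_0},P_0)\ge\varepsilon^{\alpha_r(\bar b)+\delta}.
\]
\end{thm}

The condition on $a$ says that the optimization term dominates the minimax rate. Thus $\alpha_r(sp')$ is the best possible exponent in Theorem \ref{thm:upper} for $d-1\le sp'\le d$. In case (i), the density is large on a thin double cone. The bad field is obtained from the networks of Lemma \ref{lma:approx} by adding, on the block $[1/2,1]$, a multiple of the tent function $(\ell-|x_1|)_+$, which is a combination of three ReLU units. In case (ii), the tip of the cone is replaced by a Cantor set. The proof is in Appendix \ref{app:lower}.

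\begin{thm}[Diffusion sampler]\label{thm:sde}
Assume (A1)--(A3). With high probability, for all $\varepsilon\in[0,1]$ and all $\hv\in\cS(\varepsilon)$,
\[
W_1(\widetilde P_{T_0},P_0)\la n^{-\frac{s+1}{2s+d}}+\varepsilon.
\]
\end{thm}

The proof, in Appendix \ref{app:sde}, adapts the argument of \citet{oko}. Say that a tolerance \emph{suffices} for a sampler if, for every $C_0$ and with high probability, all $\hv\in\cS(\varepsilon)$ attain the minimax rate up to logarithms.

\begin{cor}
Let $q'=\infty$.
\begin{itemize}
\item[(a)] The tolerance $\varepsilon^2=1/(nN)$ always suffices for FM.
\item[(b)] The tolerance $\varepsilon^2=h^{2s+2}$ always suffices for the diffusion sampler in $W_1$. For $(d,r)\ne(2,1)$, it suffices for FM in $W_r$ if and only if $s>d/p'$.
\item[(c)] The tolerance $\varepsilon^2=1/n$ does not suffice for FM in $W_2$ if $\frac{d(d-4)}{4(d-1)}<s\le d/p'$. For $d\le4$, it suffices if and only if $s>d/p'$.
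\end{itemize}
\end{cor}

\begin{proof}
In (a), $\varepsilon=h^{s+d}$, and $b\ge2s$ gives $\alpha\ge(s+1)/(s+d)$. For (b), combine Theorems \ref{thm:upper}, \ref{thm:lower}(i) and \ref{thm:sde}, noting that $\alpha_r(d)<1$ unless $(d,r)=(2,1)$. In (c), the lower bound on $s$ is equivalent to $\frac12\alpha_2(d)=\frac{d+2}{6d}<\frac{s+1}{2s+d}$.
\end{proof}

\subsection{Discussion}

By Lemmas \ref{lma:risk} and \ref{lma:emp}, every $\hv\in\cS(h^{s+1})$ satisfies
\[
\sum_J\Bigl(|J|\int_J\|\hv_t-v_t\|^2_{L^2(p_t)}dt\Bigr)^{1/2}\la h^{s+1}.
\]
The argument of \citet{fuku} bounds $W_2$ by this sum of population risks. Theorem \ref{thm:lower}(i) shows that such an inequality is false for $s<d/p'$, so the gap cannot be closed by a better Gr\"onwall estimate. Their conclusion survives because exact minimization gives more than a small population risk. Theorem \ref{thm:upper} also shows that the dependence of their rate on $\kappa$ is not intrinsic. Their extra smoothness near the boundary is not needed, and their bound on the derivative of the posterior mean follows from (A1) by the proof of Lemma \ref{lma:basic}.

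\section{Conclusion}

Accurately trained FM matches diffusion models over Besov classes, including those that contain discontinuous densities. The two samplers differ in how much optimization error they tolerate, and the difference appears at the embedding threshold $s=d/p'$.

Several points remain open. For $sp'<d-1$, we only locate the best exponent between $\alpha_r(sp')$ and $\alpha_r(d-1)$. For $d-1\le sp'<d$, the matching lower bound uses coarse models without a size limit; for the smallest networks we prove the weaker exponent $\alpha_r(d)$. Sharpness is understood over all $C_0$, since $C_0$ grows as $\delta\to0$. Finally, the lower bound concerns the worst near-minimizer, and does not say that a particular optimizer will find it.

\newpage
\appendix
\noindent{\LARGE Appendix}

\section{Basic mathematical results}

\subsection{Besov space}

Let $\omega_k(f,u)_p$ be the $k$-th $L^p$ modulus of smoothness on $I^d$. The $B^s_{p,q}$ norm of $f$ is $\|f\|_p$ plus the $L^q(du/u)$ norm of $u^{-s}\omega_k(f,u)_p$. We use three classical facts \citep[see, e.g.,][]{dp}. All integers $k>s$ give equivalent norms. If $sp>d$, the space embeds in a H\"older space of positive order. For $p\ge2$, piecewise polynomials of degree $\lfloor s\rfloor$ on a grid of mesh $h$ approximate its unit ball within $Ch^s$ in $L^2$.

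\subsection{Basic bounds of $p_t$ and $v_t$}

Let $\lambda^\mu_t(x)$ be the largest eigenvalue of $-\nabla v^\mu_t(x)$. It is the rate at which nearby trajectories separate during generation. Let $\nu_{t,x}$ be the conditional law of $Y$ when $\mu$ is uniform on $I^d$, and let $\osc_t(x)$ be the standard deviation of $p_0(Y)$ under $\nu_{t,x}$. Comparison with this truncated Gaussian is also used by \citet{gj}.

\begin{lma}\label{lma:basic}
If $C_0^{-1}\le p_0\le C_0$, then for all $t\in(0,1]$ and $x\in\R^d$:
\begin{itemize}
\item[(i)] $c\,e^{-\|\zeta\|^2/2}\prod_i(1+\zeta_i)^{-1}\le p_t(x)\le Ce^{-\|\zeta\|^2/2}$;
\item[(ii)] $\|\E_{t,x}Z\|\le C(1+\|\zeta\|)$, $\ \|v_t(x)\|\le Ct^{\kappa-1}(1+\|\zeta\|)$, $\ \|\nabla v_t\|\le C/t$, $\ \|\nabla^2v_t\|\le C/(t\sigma_t)$;
\item[(iii)] $\lambda_t(x)\le Ct^{\kappa-1}+C\osc_t(x)/t$.
\end{itemize}
\end{lma}

\begin{proof}
Let $y_x\in I^d$ minimize $\|x-m_ty\|$. By convexity,
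\begin{equation}\label{eq:proj}
\|x-m_ty\|^2\ge\sigma_t^2\|\zeta\|^2+m_t^2\|y-y_x\|^2\qquad(y\in I^d).
\end{equation}
Either $m_t\ge1/2$ or $\sigma_t\ge c$, so this gives the upper bound in (i). For the lower bound, integrate over a box in $I^d$ with corner $y_x$ and sides $\sigma_t/(1+\zeta_i)$.

The law $\nu=\nu_{t,x}$ is a product of Gaussians of variance $\sigma_t^2/m_t^2$ truncated to $[-1,1]$. Let $\bar y$ be its mean. Truncation to an interval does not increase the variance, so $\Cov_\nu\preceq(\sigma_t/m_t)^2I$. By log-concavity and bounded support, $\E_\nu\|Y-\bar y\|^k\le C_k\sigma_t^k$. The conditional law under $P_0$ is $p_0\nu/\nu(p_0)\le C_0^2\nu$, so its $k$-th cumulant is $O(\sigma_t^k)$ for $k=2,3$. The $k$-th derivative of $x\mapsto\E_{t,x}Y$ is $(m_t/\sigma_t^2)^k$ times the cumulant of order $k+1$. With \eqref{eq:v}, this bounds $\nabla v_t$ and $\nabla^2v_t$, and shows that $\E_{t,x}Z$ is $C/\sigma_t$-Lipschitz. By (i), $\E_{t,x}Z$ is bounded on $m_tI^d$. The remaining bounds in (ii) follow.

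For a unit vector $\xi$, the Cauchy--Schwarz inequality gives
\[
\mathrm{Var}_{t,x}(\xi\cdot Y)\le\int(\xi\cdot(y-\bar y))^2\frac{p_0(y)}{\nu(p_0)}\,d\nu(y)\le\frac{\sigma_t^2}{m_t^2}+C\sigma_t^2\,\osc_t(x).
\]
Thus $\lambda_t\le|m_t'|/m_t+C\osc_t/t$ by \eqref{eq:v}, which proves (iii) for $m_t\ge1/2$. Otherwise $t\ge c$, and (iii) follows from (ii).
\end{proof}

\begin{lma}\label{lma:osc}
Assume (A1). If $b>d$, then $\osc_t\le C\sigma_t^c$. If $b\le d$, then $\int\osc_t^k\,p_t\,dx\le C\sigma_t^b$ for $k=\max(p',d+1)$.
\end{lma}

\begin{proof}
The first claim follows from H\"older continuity. Let $b\le d$; we may assume $m_t\ge1/2$. Since $p_0$ is bounded, $\omega_j(p_0,u)_k^k\le C\omega_j(p_0,u)_{p'}^{p'}\le Cu^b$ for $j=\lfloor s\rfloor+1$. Hence $p_0\in B^{b/k}_{k,\infty}$, and $b/k<1$ gives $\omega_1(p_0,u)_k^k\le Cu^b$. By Jensen's inequality,
\[
\osc_t(x)^k\le\iint|p_0(y)-p_0(y')|^k\nu_{t,x}(y)\nu_{t,x}(y')\,dy\,dy'.
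\]
We have $p_t(x)\ge ce^{-3\|\zeta\|^2/4}$, and $\sigma_t\|\zeta\|$ is at most both $\|x-m_ty\|$ and $\|x-m_ty'\|$. Therefore
\[
\int\nu_{t,x}(y)\nu_{t,x}(y')p_t(x)\,dx\le\frac{C}{\sigma_t^{2d}}\int e^{-\frac{\|x-m_ty\|^2+\|x-m_ty'\|^2}{8\sigma_t^2}}dx\le\frac{C}{\sigma_t^d}e^{-c\|y-y'\|^2/\sigma_t^2}.
\]
Integrate in $y$ and $y'$, using the bound on $\omega_1$.
\end{proof}

\subsection{The empirical field}

\begin{lma}\label{lma:emp}
With high probability, for all $t\in[T_*,1]$, $x\in D_t^+$ and $k=0,1,2$,
\[
\Bigl|\frac{p^n_t(x)}{p_t(x)}-1\Bigr|+t\sigma_t^{k-1}\|\nabla^k(v^n_t-v_t)(x)\|\la(n\sigma_t^d)^{-1/2}\le Ch^s .
\]
In particular, $p^n_t\asymp p_t$ on $D_t^+$, and $v^n$ obeys the bounds on $v$ in Lemma \ref{lma:basic}(ii) there.
\end{lma}

\begin{proof}
Fix $t$ and $x$. Let $\Lambda(y)$ be the $N_d(m_ty,\sigma_t^2I)$ density at $x$, divided by $p_t(x)$. For a multi-index $|j|\le3$, put $g_j(y)=((y-y_x)/\sigma_t)^j\Lambda(y)$. By \eqref{eq:proj} and Lemma \ref{lma:basic}(i), $\|g_j\|_\infty\la\sigma_t^{-d}$ and $\int|g_j|\,dP_0\la1$. Bernstein's inequality gives $|\int g_j\,d(P^n-P_0)|\la(n\sigma_t^d)^{-1/2}$, except with probability smaller than any fixed power of $1/n$. The case $j=0$ is the claim about densities. The other cases bound the differences between the first three conditional cumulants of $Y/\sigma_t$ under $P^n$ and $P_0$, and hence the derivatives of $v^n-v$. The log-densities and the cumulants are $n^C$-Lipschitz in $(x,m_t,\sigma_t)$. A union bound over a net of polynomial size finishes the proof.
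\end{proof}

From now on we work on this event.

\subsection{Maximal stretching}

The flow cannot contract any direction faster than $\sigma_t$ decreases, and it nearly preserves volume. This limits the stretching.

\begin{lma}\label{lma:stretch}
Let $X_t$ be a trajectory of $v^\mu$, where $\mu=P_0$, or $\mu=P^n$ and $t\ge T_*$. If $X_{t'}\in D_{t'}$, then for $t\le t'$ we have $X_t\in D_t$ and
\[
\exp\int_t^{t'}\lambda^\mu_u(X_u)\,du\la(\sigma_{t'}/\sigma_t)^{d-1}.
\]
\end{lma}

\begin{proof}
By \eqref{eq:v}, $\frac{d}{dt}\{(\pm X_{t,i}-m_t)/\sigma_t\}=w_t\sigma_t^{-2}(1\mp\E^\mu_{t,X_t}Y_i)\ge0$, where $i$ indexes coordinates. So each $\zeta_i(t,X_t)$ is nondecreasing in $t$. This gives $X_t\in D_t$ and, by Lemma \ref{lma:basic}(i), $p^\mu_{t'}(X_{t'})\la p^\mu_t(X_t)$. The largest eigenvalue of a covariance matrix is at most its trace. Hence \eqref{eq:v} and the continuity equation give
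\[
\lambda^\mu_t(X_t)\le(d-1)\frac{\sigma_t'}{\sigma_t}-\mathrm{div}\,v^\mu_t(X_t)=\frac{d}{dt}\log\bigl(\sigma_t^{d-1}p^\mu_t(X_t)\bigr).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:stab}}\label{app:stab}

Let $(\mu,T',T'')$ be $(P^n,T_*,1)$ or $(P_0,T_0,T_*)$. Take a $W_r$-optimal coupling $(X_{T''},\hX_{T''})$ of $P^\mu_{T''}$ and $\hP_{T''}$. Let $X_t$ follow $v^\mu$ and $\hX_t$ follow $\hv$. Probabilities and norms below refer to this coupling, with the sample fixed. Put
\[
R_t=\|\hX_t-X_t\|,\qquad e=\hv-v^\mu,\qquad \eta=1/\log n.
\]

\paragraph{(I) Restriction to the box.}
Let $\Omega=\{X_{T''}\in D_{T''}\}$. By \eqref{eq:class}, \eqref{eq:tail} and H\"older's inequality,
\begin{equation}\label{eq:off}
\|R_{T'}\mathbf 1_{\Omega^c}\|_r\la\|R_{T''}\|_r+n^{-d}.
\end{equation}
On $\Omega$, Lemma \ref{lma:stretch} gives $X_t\in D_t$ for all $t\in[T',T'']$.

\paragraph{(II) Moving the error to the reference trajectory.}
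The loss controls $e_t(X_t)$, whereas the dynamics involve $e_t(\hX_t)$. We pass from one to the other by a covering argument, in the spirit of the maximal function estimates of \citet{cdl}. Define
\[
g_t(x)=\mathbf 1_{D_t}(x)\sup_{\|y-x\|\le\eta\sigma_t}\Bigl\{\|e_t(y)\|-\frac{\eta}{t}\|y-x\|\Bigr\}.
\]
Suppose $g_t(x)>a>0$. By continuity, there is $y$ with $0<u=\|y-x\|\le\eta\sigma_t$ and $\|e_t(y)\|>a+\eta u/t$. Since $e_t$ is $C/t$-Lipschitz on $D_t^+$, we have $\|e_t\|>a$ on $B(y,c\eta u)\subset B(x,2u)$. By Vitali's lemma, there are disjoint balls $B(x_i,2u_i)$ of this kind such that the balls $B(x_i,10u_i)$ cover $\{g_t>a\}$. The larger balls lie in $D_t^+$, where $p^\mu_t\asymp p_t$ and $\|\nabla\log p_t\|\le C\sqrt{\log n}/\sigma_t$. So $p^\mu_t$ varies by a bounded factor on each of them, and
\[
P^\mu_t(g_t>a)\le C\eta^{-d}P^\mu_t(\|e_t\|>a).
\]
Integrating in $a$ gives $\|g_t\|_{L^2(p^\mu_t)}\la\|e_t\|_{L^2(p^\mu_t)}$. Thus $G=\int_{T'}^{T''}g_t(X_t)\,dt$ satisfies $\|G\|_2\la E_{\rm c}$ in the first case and $\|G\|_2\la E_{\rm f}$ in the second.

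\paragraph{(III) A pathwise inequality.}
Work on $\Omega$. Let $S$ be the largest $t\in[T',T'']$ with $R_t\ge\eta\sigma_t$, and let $S=T'$ if there is none. Both trajectories have speed at most $Ct^{\kappa-1}\sqrt{\log n}$, so after time $S$ they move by at most $C\sigma_S\sqrt{\log n}$. Hence $R_{T'}\la R_S$.

Suppose $S<T''$. On $[S,T'']$ we have $R_t\le\eta\sigma_t$. The bound on $\nabla^2v^\mu$ then gives, almost everywhere,
\begin{equation}\label{eq:diff}
-\frac{dR_t}{dt}\le\Bigl(\lambda^\mu_t(X_t)+\frac{C\eta}{t}\Bigr)R_t+\|e_t(\hX_t)\|,\qquad \|e_t(\hX_t)\|\le\frac{\eta}{t}R_t+g_t(X_t).
\end{equation}
Note that $\int_{T_0}^1\eta\,dt/t\le C$. By Lemma \ref{lma:stretch},
\begin{equation}\label{eq:crude}
R_t\la\min\{\sigma_t,\ \sigma_t^{1-d}(R_{T''}+G)\}\qquad(S\le t\le T'').
\end{equation}

If $b\le d$, call a block $J$ \emph{bad} when $\int_J\osc_t(X_t)\,dt/t>\eta$. If $b>d$, no block is bad. By Lemma \ref{lma:osc} and Markov's inequality,
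\begin{equation}\label{eq:bad}
\Pr(\Omega\cap\{J\text{ is bad}\})\la\sigma_J^b\qquad(b\le d).
\end{equation}
By Lemmas \ref{lma:basic}(iii), \ref{lma:osc} and \ref{lma:emp}, the integral of $\lambda^\mu_t(X_t)_+$ over the union of the other blocks is at most $C$.

If no bad block meets $(S,T'')$, then \eqref{eq:diff} gives $R_S\le C(R_{T''}+G)$. Otherwise let $J$ be the bad block with the smallest $t_J$ among those meeting $(S,T'')$, and put $t_1=\max(S,t_J)$. Then \eqref{eq:diff} gives $R_S\le C(R_{t_1}+G)$, and \eqref{eq:crude} bounds $R_{t_1}$. In all cases, including $S=T''$,
\begin{equation}\label{eq:path}
R_{T'}\la R_{T''}+G+\sum_{J\subset[T',T'']}\mathbf 1_{\{J\text{ is bad}\}}\min\{\sigma_J,\ \sigma_J^{1-d}(R_{T''}+G)\}\qquad\text{on }\Omega.
\end{equation}

\paragraph{(IV) Concluding the proof.}
Take $L^r$ norms on $\Omega$ in \eqref{eq:path} and add \eqref{eq:off}. For $b>d$ the sum vanishes, and we are done. Let $b\le d$.

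In the first case $R_{T''}=0$. By \eqref{eq:bad} and H\"older's inequality, the term of $J$ has norm
\[
\la\min\{\sigma_J^{1+b/r},\ \sigma_J^{1-d+b/r-b/2}E_{\rm c}\}
\le\sigma_J^{1+b/r}\bigl(\sigma_J^{-d-b/2}E_{\rm c}\bigr)^\alpha=E_{\rm c}^\alpha .
\]
This proves \eqref{eq:stab1}. In the second case $\sigma_J\le Ch$ and $b/r\ge s$, so the term of $J$ has norm $\la\sigma_J^{1+b/r}\le Ch^{s+1}$. This proves \eqref{eq:stab2}. \qed

\section{Proof of main theorems}

\subsection{Proof of Lemma \ref{lma:risk}}\label{app:risk}

\paragraph{(I) Coarse blocks.}
By \eqref{eq:loss} and Lemma \ref{lma:approx}(i), $\cR_J(\hv)\le\cR_J(\phi^J)+\varepsilon^2\la n^{-2d}+\varepsilon^2$. This bounds $E_{\rm c}$.

\paragraph{(II) Fine blocks.}
We apply Bernstein's inequality to the excess loss, as in \citet{yp} and \citet{sal}. For $y\in I^d$, put $X=m_ty+\sigma_tZ$ and $U=m_t'y+\sigma_t'Z$, and define
\[
f_\phi(y)=\int_J\E_Z\bigl[(\phi_t(X)-v_t(X))\cdot(\phi_t(X)+v_t(X)-2U)\bigr]dt .
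\]
Then $\int f_\phi\,dP^n=\widehat L_J(\phi)-\widehat L_J(v)$ and $\int f_\phi\,dP_0=\cR_J(\phi)$. Let $V=C\log n\int_Jt^{2\kappa-2}dt$. By \eqref{eq:class}, Lemma \ref{lma:basic}(ii) and the Cauchy--Schwarz inequality,
\[
|f_\phi|\le V,\qquad \int f_\phi^2\,dP_0\le V\cR_J(\phi).
\]
Networks of depth $L$, with width and sparsity $S$ and weights bounded by $B$, have an $n^{-2}$-net in the supremum norm on $\{\|x\|_\infty\le n\}$ of log-cardinality $O(SL\log(SLBn))$ \citep[Lemma 3]{suzuki}. The region $\|x\|_\infty>n$ is negligible by \eqref{eq:class}. Hence $\{f_\phi:\phi\in\cH_J\}$ has a $V/n$-net of log-cardinality $\la N$. By Bernstein's inequality, with probability $1-n^{-3}$,
\[
\Bigl|\int f_\phi\,dP^n-\cR_J(\phi)\Bigr|-\frac12\cR_J(\phi)\la\frac{VN}{n}=Vh^{2s}\qquad\text{for all }\phi\in\cH_J.
\]
Comparing $\hv$ with $\phi^J$ gives $\cR_J(\hv)\la Vh^{2s}+\varepsilon^2$. Since $|J|V\la\sigma_J^2\le Ch^2$, this bounds $E_{\rm f}$.

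\paragraph{(III) The kernel estimator.}
We use a negative Sobolev norm, as \citet{divol} does on the torus. Let $t=T_*$. By \citet[Theorem 1]{peyre},
\[
W_2(P^n_t,P_t)\le2\sup\Bigl\{\int\psi\,d(P^n_t-P_t):\int\|\nabla\psi\|^2dP_t\le1\Bigr\}.
\]
The integral equals $\int\Psi\,d(P^n-P_0)$, where $\Psi(y)=\E\psi(m_ty+\sigma_tZ)$. Gaussian integration by parts gives $\|\nabla^k\Psi(y)\|^2\le C_kh^{2-2k}\E\|\nabla\psi(m_ty+\sigma_tZ)\|^2$ for $k\ge1$. Since $p_0\ge C_0^{-1}$, it follows that $\|\nabla^k\Psi\|_{L^2(I^d)}\le C_kh^{1-k}$.

Subtract the mean of $\Psi$, and extend it to a function supported in $(-2,2)^d$ by an operator bounded on both $H^1$ and $H^d$ \citep[Chapter VI]{stein}. Its Fourier coefficients on this cube satisfy $\sum_j(\|j\|^2+h^{2d-2}\|j\|^{2d})|\Psi_j|^2\le C$. By Hoeffding's inequality, with high probability the $j$-th Fourier coefficient of $P^n-P_0$ has squared modulus at most $C\log(n\|j\|)/n$ for all $j\ne0$. The Cauchy--Schwarz inequality yields
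\[
W_2(P^n_t,P_t)^2\le\frac Cn\sum_{j\in\mathbb Z^d\setminus\{0\}}\frac{\log(n\|j\|)}{\|j\|^2+h^{2d-2}\|j\|^{2d}}\la\frac{h^{2-d}}{n}=h^{2s+2}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Write $y=(y_1,y_\perp)\in\R\times\R^{d-1}$. Subscripts on $Y$ and $Z$ denote coordinates.

\paragraph{(I) Parameters.}
In case (i), let $\mu=P_0$, $\beta=d$ and $K=\{0\}$. In case (ii), we may assume $sp'<d$, since otherwise case (i) applies. Let $\mu=P^n$, and choose $\beta\in(\bar b,d)$ with $\alpha_r(\beta)<\alpha_r(\bar b)+\delta/2$ and $a\alpha_r(\beta)<\frac{s+1}{2s+d}$. Let $K\subset[-\frac14,\frac14]$ be a self-similar Cantor set of dimension $d-\beta\in(0,1)$, obtained by removing middle intervals.

In both cases $K$ is porous: every interval of length $u$ contains a subinterval of length $cu$ at distance at least $cu$ from $K$. Moreover, the $u$-neighborhood of $\mathbb K=K\times\{0\}$ in $\R^d$ has volume $\asymp u^\beta$ for $u\le1$.

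Define $\rho$ by $\rho^{d+\beta/2}=\varepsilon$. Then $\rho^{1+\beta/r}=\varepsilon^{\alpha_r(\beta)}$ exceeds $h^{s+1}$ by a power of $n$. Since $\beta/r\ge s$, there is $c_0\in(0,1)$ with
\begin{equation}\label{eq:room}
h/\rho+h^s\le n^{-2c_0},\qquad\text{and in case (i) also}\quad\rho^{-d}n^{-1/2}\le n^{-2c_0}.
\end{equation}
For the last inequality, use $\rho^{1+d/2}\ge\rho^{1+d/r}$, and $\frac{s+1}{2s+d}\le\frac{d+2}{4d}$ for $s\le d/2$. Fix $\gamma>0$ so small that
\begin{equation}\label{eq:gamma}
\rho^{9\gamma}\ge\max(n^{-c_0},\varepsilon^{\delta/2}).
\end{equation}

\paragraph{(II) The density.}
Let $\Delta\asymp\dist(\cdot,K)$ be a regularized distance, so that $|\Delta^{(k)}|\le C_k\Delta^{1-k}$ off $K$ \citep[Chapter VI]{stein}. For $K=\{0\}$, take $\Delta(y_1)=|y_1|$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For a small $\theta$ and a large $H$, define
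\[
p_0(y)\ \propto\ 1+H\chi\Bigl(\frac{\|y_\perp\|}{\theta\Delta(y_1)}\Bigr)\qquad(y\in I^d),
\]
where the second term is zero for $y_1\in K$. This density is bounded above and below, and is even in each of $y_2,\dots,y_d$. It satisfies $\|\nabla^kp_0\|\le C_k\dist(\cdot,\mathbb K)^{-k}$. For $kp'>\beta$, it follows that
\[
\omega_k(p_0,u)_{p'}^{p'}\le C\int_{I^d}\min\{1,u/\dist(y,\mathbb K)\}^{kp'}dy\le Cu^\beta.
\]
Thus $p_0\in B^{\beta/p'}_{p',\infty}\subset B^s_{p',q'}$, and (A1) holds with a constant $C_0$ depending on $\theta$ and $H$.

For $t<1$, we use the \emph{level} $\tau=\sigma_t/m_t$ and the rescaled position $y=x/m_t$. Put $z^\mu_\tau(y)=\E^\mu_{t,x}Z$ and $\Sigma^\mu_\tau(y)=\Cov^\mu_{t,x}(Z)$. The ODE of $v^\mu$ becomes
\begin{equation}\label{eq:ve}
\frac{dy}{d\tau}=z^\mu_\tau(y),\qquad\text{with}\quad\tau\nabla z^\mu_\tau=I-\Sigma^\mu_\tau .
\end{equation}
We claim that, for $y=(y_1,0)$ with $|y_1|\le\frac12$ and $\tau\le\frac14$, the matrix $\Sigma_\tau(y)$ is diagonal and
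\begin{equation}\label{eq:axis}
\|z_\tau(y)\|\le C_*,\qquad(\Sigma_\tau)_{11}\ge\frac1{C_*},\qquad
\sum_{i\ge2}(\Sigma_\tau)_{ii}\le\frac{C_*}{H\theta^{d-1}}+C_*\theta^2\frac{\bar\Delta^2}{\tau^2}.
\end{equation}
Here $\bar\Delta=\max(\tau,\dist(y_1,K))$, and $C_*$ does \emph{not} depend on $\theta$ or $H$.

In the proof of this claim, no constant depends on $\theta$ or $H$. Symmetry shows that $\Sigma_\tau$ is diagonal and $z_\tau$ is parallel to $\mathbf e_1$. The conditional density of $Z_1$ is proportional to $e^{-u^2/2}Q(\Delta(y_1-\tau u))\mathbf 1[|y_1-\tau u|\le1]$, where, for a standard Gaussian $Z_\perp$,
\[
Q(x)=\Pr(\tau\|Z_\perp\|_\infty\le1)+H\,\E\chi\bigl(\tau\|Z_\perp\|/(\theta x)\bigr).
\]
The function $Q$ is nondecreasing, and scaling gives $Q(kx)\le k^{d-1}Q(x)$ for $k\ge1$. We always have $\Delta(y_1-\tau u)\le C\bar\Delta(1+|u|)$. By porosity, $\Delta(y_1-\tau u)\ge c\bar\Delta$ for $u$ in a subinterval of $[-1,1]$ of length $c$. So the conditional density of $Z_1$ is at most $C(1+|u|)^{d-1}e^{-u^2/2}$, which gives the first two bounds. For the third, split the conditional law according to the two terms of $p_0$. The normalizing constant is at least $cQ(c\tau)\ge cH\theta^{d-1}$, so the constant term contributes at most $C/(H\theta^{d-1})$ to the conditional mean of $\|Z_\perp\|^2$. On the support of the other term, $\|Z_\perp\|\le C\theta(\bar\Delta/\tau)(1+|Z_1|)$. This proves \eqref{eq:axis}.

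Let $\gamma'=\min\{\gamma/(d+2),1/(4C_*)\}$. Choose $\theta$, and then $H$, so that the last bound in \eqref{eq:axis} is at most $\gamma'/2$ when $\bar\Delta\le(C_*+2)\tau$. The density is now fixed, and constants may again depend on it.

\paragraph{(III) Stretching.}
Let $\omega=\rho\log n$, and let $U_k$ be the $k\omega$-neighborhood of $\mathbb K+5\omega\mathbf e_2$. Then $|U_k|\asymp\omega^\beta$ for $1\le k\le4$. Since $\theta$ is small, $p_0$ is constant on $U_4$. For $t\in[\frac12,1]$, let $\Phi_t$ send a position at time $t$ to its rescaled position at level $\rho$ under the flow of $v^\mu$. We show that $\Phi_t^{-1}(U_3)$ lies in a ball independent of $n$, and that on this set
\begin{equation}\label{eq:jac}
\det\nabla\Phi_t\asymp1,\qquad\rho^{1-d+\gamma}\la\|\nabla\Phi_t\|\la\rho^{1-d},\qquad\|\nabla^2\Phi_t\|\la\rho^{1-2d}.
\end{equation}

On $[-\frac12,\frac12]^d$ and for $\rho\le\tau\le\frac14$, the functions $z_\tau$ and $\Sigma_\tau$ are bounded and $C/\tau$-Lipschitz by Lemma \ref{lma:basic}. They are within $o(1)$ of $z^\mu_\tau$ and $\Sigma^\mu_\tau$ by Lemma \ref{lma:emp}. Also $(\Sigma_\tau)_{ii}\ge c$, because each $Z_i$ has a bounded conditional density.

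Start \eqref{eq:ve} in $U_3$ at level $\rho$, and let $\tau$ increase. The speed is bounded, so the trajectory stays in $[-\frac12,\frac12]^d$ up to a small constant level $\tau_0$. Above this level, \eqref{eq:v} shows that $v^\mu$ has linear growth and a bounded Lipschitz constant. Hence $\Phi_t^{-1}(U_3)$ is bounded. The densities at both ends of the trajectory are of order one, which gives the claim on the determinant. Lemma \ref{lma:stretch} gives the upper bound on $\nabla\Phi_t$. If $t_\rho$ is the time of level $\rho$, the second variational equation gives
\[
\|\nabla^2\Phi_t\|\la\int_{t_\rho}^1\Bigl(\frac{\sigma_u}{\rho}\Bigr)^{d-1}\frac{1}{u\sigma_u}\,\sigma_u^{2(1-d)}du\le C\rho^{1-2d}.
\]

It remains to prove the lower bound. For $i\ge2$, the conditional mean of $Y_i$ under $P_0$ vanishes at $y_i=0$, and its derivative in $y_i$ is $(\Sigma_\tau)_{ii}\ge c$. Since $\tau\frac{d}{d\tau}(y_i/\tau)=-\E^\mu_{t,x}Y_i/\tau$, we get
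\[
\tau\frac{d}{d\tau}\frac{|y_i|}{\tau}\le-c\frac{|y_i|}{\tau}+o(1).
\]
Initially $|y_i|/\tau\le C\log n$. So $\|y_\perp\|/\tau=o(1)$ for $\tau\ge\rho_1=\rho\log^Cn$. From then on, $z^\mu_\tau$ and $\Sigma^\mu_\tau$ along the trajectory are within $o(1)$ of the values in \eqref{eq:axis}. In particular,
\[
\dist(y_1,K)\le C\rho_1+(C_*+1)\tau\le(C_*+2)\tau\qquad\text{for }\rho_2:=\rho_1\log n\le\tau\le\tau_0.
\]
On this range, therefore, $\|\Sigma^\mu_\tau-\Lambda_\tau\mathbf e_1\mathbf e_1^\top\|\le\gamma'$ for some $\Lambda_\tau\ge4\gamma'$.

Let $\xi$ be a tangent vector of the flow \eqref{eq:ve}, divided by $\tau$. In the variable $\log(1/\tau)$, it satisfies $\dot\xi=\Sigma^\mu_\tau\xi$. Take $\xi=\mathbf e_1$ at level $\tau_0$. When $\|\xi_\perp\|=\xi_1$, the derivative of $\xi_1-\|\xi_\perp\|$ is at least $(\Lambda_\tau-2\sqrt2\gamma')\xi_1>0$. So $\|\xi_\perp\|\le\xi_1$ down to level $\rho_2$, and
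\[
\dot\xi_1\ge(\Lambda_\tau-2\gamma')\xi_1\ge(\tr\Sigma^\mu_\tau-\gamma)\xi_1 .
\]
The density along the trajectory is of order one, so the continuity equation for \eqref{eq:ve} gives $\exp\int_{\rho_2}^{\tau_0}\tr\Sigma^\mu_\tau\,d\tau/\tau\asymp\rho_2^{-d}$. Thus $\xi_1\ge c\rho_2^{\gamma-d}$ at level $\rho_2$. From there to level $\rho$, the norm of $\xi$ does not decrease, as $\Sigma^\mu_\tau\succeq0$. Above level $\tau_0$, the flow is bi-Lipschitz with a bounded constant. This proves \eqref{eq:jac}.

\paragraph{(IV) Perturbing the first block.}
Let $\chi_U\ge0$ be a cutoff equal to $1$ on $U_1$ and supported in $U_2$, with $\|\nabla^k\chi_U\|\le C\omega^{-k}$ for $k\le2$. We will choose a test function $f$ supported in $U_2$, with $\|\nabla^kf\|\le C\omega^{1-k}$ for $k\le2$. Then $F_t=f\circ\Phi_t$ is supported in a fixed ball, and by \eqref{eq:jac},
\[
\|\nabla F_t\|\la\rho^{1-d},\qquad\|\nabla^2F_t\|\la\rho^{1-2d}.
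\]
We will also choose a field $e$ that vanishes for $t<\frac12$ and has bounded supremum and Lipschitz norms. Let $X^{(0)}$ and $X^{(1)}$ follow $v^\mu$ and $v^\mu+e$ from the same Gaussian point $X_1$, and let $y^{(i)}$ be their rescaled positions at level $\rho$. For $t\ge\frac12$, the density of $X^{(i)}_t$ is of order one on every fixed ball. Hence $\Pr(y^{(i)}\in U_3)\la\rho^\beta$. Since $F_t$ is constant along the flow of $v^\mu$,
\[
\Gamma:=\E f(y^{(1)})-\E f(y^{(0)})=-\int_{1/2}^1\E\bigl[(\nabla F_t\cdot e_t)(X^{(1)}_t)\bigr]dt.
\]
In each case we now construct $f$, $e$ and a field $\hv^{(0)}$ with three properties.
\begin{itemize}
\item[(P1)] $\Gamma\ga\rho^{1+\beta+8\gamma}$.
\item[(P2)] Both $\hv^{(0)}$ and $\hv^{(1)}=\hv^{(0)}+e$ belong to $\cS(\varepsilon)$.
\item[(P3)] If $X_1\in D_1$, the rescaled position at level $\rho$ under $\hv^{(i)}$ is at distance $\la\rho n^{-2c_0}$ from $y^{(i)}$.
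\end{itemize}
On fine blocks, $\hv^{(0)}$ is any $\varepsilon^2$-minimizer. By \eqref{eq:loss}, a member of a coarse model is an $\varepsilon^2$-minimizer if $\cR_J\le\varepsilon^2$. Note that $\varepsilon\ge n^{-d/2}$, because $\varepsilon^{\alpha_r(\beta)}\ge n^{-1/2}$.

\medskip\noindent\emph{Case (i).}
Take $\hv^{(0)}=\phi^J$ on coarse blocks, and
\[
f(y)=\chi_U(y)\,y_1,\qquad e_t(x)=-(\sigma_t'-m_t')(\ell-|x_1|)_+\mathbf e_1\quad(t\ge\tfrac12),\qquad\ell=\rho^{d+3\gamma}.
\]
The field $\hv^{(1)}$ lies in $\cH_J$ on each block, by the slack in Lemma \ref{lma:approx}. Also $\int\|e_t\|^2_{L^2(p^n_t)}dt\le C\ell^3=o(\rho^{3d})=o(\varepsilon^2)$. This gives (P2).

Here $p_0$ is also even in $y_1$. So $\Phi_t$ preserves the hyperplane $\Pi=\{x_1=0\}$, and $\nabla\Phi_t$ is block diagonal on $\Pi$. Its first entry $A_t=\partial_1(\Phi_t)_1$ is positive. The vector $\xi$ of step (III) stays parallel to $\mathbf e_1$, so $A_t\ga\rho^{1-d+\gamma}$ on $\Pi\cap\Phi_t^{-1}(U_3)$. On $\Pi$, we have $\partial_1F_t=\chi_U(\Phi_t)A_t\ge0$. A change of variables within $\Pi$ gives
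\[
\int_\Pi\partial_1F_t\,dx_\perp=\int_\Pi\chi_U\cdot\Bigl(\frac{A_t^2}{\det\nabla\Phi_t}\circ\Phi_t^{-1}\Bigr)dy_\perp\ga\rho^{1-d+2\gamma}.
\]
Replacing $\partial_1F_t(x)$ by $\partial_1F_t(0,x_\perp)$ in $\Gamma$ thus yields a main term $\ga\ell^2\rho^{1-d+2\gamma}$. The error of this replacement is $\la\ell^3\rho^{1-2d}=\ell^2\rho^{1-d+3\gamma}$. This gives (P1).

For (P3), note that $e$ only moves the first coordinate, and only where $|x_1|\le\ell$. So $X^{(i)}_t\in D_t$ whenever $X_1\in D_1$. By Lemmas \ref{lma:approx} and \ref{lma:emp},
\begin{equation}\label{eq:unif}
\|\hv^{(0)}_t-v_t\|\la t^{\kappa-1}(n\sigma_t^d)^{-1/2}\qquad\text{on }D_t^+,\quad t\ge T_*.
\end{equation}
Let $R_t$ be the distance between $X^{(i)}_t$ and the trajectory of $\hv^{(i)}$. Gr\"onwall's inequality gives $R_{1/2}\la n^{-1/2}$. For $t<\frac12$, use the first inequality in \eqref{eq:diff}, with the error bounded by \eqref{eq:unif}, and Lemma \ref{lma:stretch}. As long as $R_t\le\sigma_t/\log n$, they give
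\[
R_t\la\sigma_t^{1-d}n^{-1/2}\Bigl(1+\int_t^1\sigma_u^{d/2}\frac{du}{u}\Bigr)\le C\sigma_t^{1-d}n^{-1/2}.
\]
By \eqref{eq:room}, that condition persists down to level $\rho$, and (P3) follows.

\medskip\noindent\emph{Case (ii).}
On coarse blocks, let $\hv^{(0)}_t$ be $v^n_t$ composed with the projection onto $D_t^+$. It satisfies \eqref{eq:unif}, and \eqref{eq:class} with $C_L/2$. By \eqref{eq:tail}, $\cR_J(\hv^{(0)})\la n^{-2d}$.

Consider the $2d$ test functions $\omega\chi_U\sin(y_i/\omega)$ and $\omega\chi_U\cos(y_i/\omega)$. On $\Phi_t^{-1}(U_1)$, the sum of $\|\nabla F_t\|^2$ over these functions is the squared Frobenius norm of $\nabla\Phi_t$. By \eqref{eq:jac}, one of them satisfies
\[
\rho^{\beta+2-2d+2\gamma}\la\int_{1/2}^1\!\int\|\nabla F_t\|^2dx\,dt\la\rho^{\beta+2-2d}.
\]
Take this $f$, and $e_t=-\rho^{2d-1+\gamma}\nabla F_t$ for $t\ge\frac12$. Then $\Gamma\ga\rho^{1+\beta+3\gamma}$, which gives (P1). The supremum and Lipschitz norms of $e$ are $o(1)$, and $\int\|e_t\|^2_{L^2(p^n_t)}dt\la\rho^{2d+\beta+2\gamma}=\varepsilon^2\rho^{2\gamma}$. This gives (P2). Finally, $e$ is supported in a fixed ball in the interior of $D_t$. Trajectories from $D_1$ therefore stay in $D_t$, where the projection is inactive, and (P3) holds with distance zero.

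\paragraph{(V) Concluding the proof.}
We check that the rest of the flow does not undo the discrepancy. Since $p_0$ is constant on $U_4$, we have $\|z_\tau\|\le Ce^{-c\log^2n}$ on $U_3$ for $\tau\le\rho$. By \eqref{eq:unif}, the rescaled learned flow then has speed $\la h^s$ in $U_3$ between level $\rho$ and time $T_*$. From $T_*$ to $T_0$, every trajectory moves by $\la h$ by \eqref{eq:class}, and $1-m_{T_*}\le Ch$.

Let $\hX^{(i)}$ be the output of $\hv^{(i)}$ at time $T_0$, with law $\hP^{(i)}$. Suppose $X_1\in D_1$, and that $y^{(i)}$ or $\hX^{(i)}$ lies in $U_2$. Follow the learned trajectory forward in the first event and backward in the second. By (P3) and \eqref{eq:room}, both points lie in $U_3$ and $\|y^{(i)}-\hX^{(i)}\|\la\rho n^{-2c_0}$. The event $X_1\notin D_1$ has probability at most $2dn^{-4d}$, which is negligible because $\rho^\beta\ge1/n$. Therefore
\[
\hP^{(i)}(U_2)\la\rho^\beta,\qquad|\E f(\hX^{(i)})-\E f(y^{(i)})|\la\rho^{1+\beta}n^{-2c_0}.
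\]
By (P1), \eqref{eq:gamma} and H\"older's inequality applied to an optimal coupling,
\[
\rho^{1+\beta+8\gamma}\la\int f\,d(\hP^{(1)}-\hP^{(0)})\le C\,W_r(\hP^{(1)},\hP^{(0)})\bigl\{\hP^{(0)}(U_2)+\hP^{(1)}(U_2)\bigr\}^{1-1/r}.
\]
Hence, for large $n$,
\[
W_r(\hP^{(1)},\hP^{(0)})\ge2\rho^{1+\beta/r+9\gamma}\ge2\varepsilon^{\alpha_r(\bar b)+\delta}.
\]
One of the two laws is at distance at least $\varepsilon^{\alpha_r(\bar b)+\delta}$ from $P_0$, which proves the theorem. \qed

\medskip
If the fine blocks are trained to tolerance $n^{-d}$, then $\hv^{(0)}\in\cS(n^{-d/2})$ attains the minimax rate by Theorem \ref{thm:upper}. For small $\delta$, it is then the perturbed field $\hv^{(1)}$ that fails.

\subsection{Proof of Theorem \ref{thm:sde}}\label{app:sde}

Fix a block $J$ with reference measure $\mu$. Start \eqref{eq:sde} at time $2t_J$ from $P^\mu_{2t_J}$. Compare two processes: one uses $v^\mu$ on $J$, the other uses $\hv$ on $J$, and both use $\hv$ afterwards.

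Since $\sigma_tw_t\asymp\sigma_J^2/|J|$ on $J$, Girsanov's theorem and Pinsker's inequality bound the total variation distance between their path laws by $C\sigma_J^{-1}\sqrt{|J|\cR_J(\hv)}$. Couple the paths maximally, conditionally on a common starting point. By \eqref{eq:class} and \eqref{eq:tail}, the displacement of each process up to time $T_0$ has $L^k$ norm $\la\sigma_J$ for $k=\log n$. By H\"older's inequality, the $W_1$ distance between their terminal laws is $\la\sqrt{|J|\cR_J(\hv)}+1/n$.

Let $\mathcal K$ be the transition kernel of the learned SDE from $T_*$ to $T_0$. Telescoping over the coarse blocks, and then over the fine blocks, gives
\[
W_1(\widetilde P_{T_0},P^n_{T_*}\mathcal K)\la E_{\rm c}+1/n,\qquad W_1(P_{T_*}\mathcal K,P_{T_0})\la E_{\rm f}+1/n.
\]
For a $1$-Lipschitz function $\psi$, the bounds on the drift and the noise give $|\mathcal K\psi(x)-\psi(x)|\la h(1+\|x\|)$. Hence, by Lemmas \ref{lma:risk} and \ref{lma:emp} and \eqref{eq:tail},
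\[
W_1(P^n_{T_*}\mathcal K,P_{T_*}\mathcal K)\la W_1(P^n_{T_*},P_{T_*})+h\int(1+\|x\|)|p^n_{T_*}-p_{T_*}|\,dx\la h^{s+1}.
\]
Add these bounds and $W_1(P_{T_0},P_0)\le C/n$, and apply Lemma \ref{lma:risk}. \qed

\section{Approximation by neural networks}\label{app:nn}

We prove Lemma \ref{lma:approx}. The reference measure is first replaced by a measure $\bar\mu$ with few parameters. Its field is then emulated by a network.

\subsection{Coarse blocks}

We use moment matching, as in \citet{gv}. Partition $I^d$ into $O(\sigma_J^{-d})$ cubes of side $\asymp\sigma_J$. By Carath\'eodory's theorem, there is a probability $\bar\mu$ with $O(k^d)$ atoms in each cube, whose moments up to degree $k$ on each cube agree with those of $P^n$.

For $t\in J$ and $|j|\le2$, the entire function $y\mapsto y^j\exp(-\sum_i(x_i-m_ty_i)^2/(2\sigma_t^2))$ is bounded by $C$ on a polydisc around each cube, of radius twice its side. Its Taylor polynomial of degree $k$ therefore has error at most $C2^{-k}$ on the cube. So its integrals against $\bar\mu$ and $P^n$ differ by at most $C2^{-k}$.

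For $j=0$ and $x\in D_t^+$, the integral against $P^n$ is at least $n^{-C}$, by Lemmas \ref{lma:basic} and \ref{lma:emp}. By \eqref{eq:v}, with $k=O(\log n)$, the fields $v^{\bar\mu}_t$ and $v^n_t$ are within $\frac12t^{\kappa-1}n^{-d}$ of each other in $C^1(D_t^+)$.

\subsection{Fine blocks}

Partition $I^d$ into $O(N)$ cubes of side $\asymp h$. Let $f$ be the $L^2$ projection of $p_0$ onto piecewise polynomials of degree $\lfloor s\rfloor$. Then $\|f-p_0\|_2\le Ch^s$. By equivalence of norms on polynomials, $|f|\le C$ and $\|\nabla f\|\le C/h$ on each cube.

If $f<1/(2C_0)$ somewhere on a cube, then $|f-p_0|\ge1/(4C_0)$ on a fixed fraction of that cube. Replacing $f$ by $1$ on all such cubes thus multiplies the $L^2$ error by at most a constant. Now $c\le f\le C$.

Let $\bar\mu$ have density proportional to $f$. Lemma \ref{lma:basic} applies to $\bar\mu$, and
\[
v^{\bar\mu}_t(x)-v_t(x)=-\frac{w_t}{\sigma_t}\,\frac{\E_{t,x}[(Y-\E_{t,x}Y)(f(Y)/p_0(Y)-1)]}{\E_{t,x}[f(Y)/p_0(Y)]}.
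\]
Since $\Cov_{t,x}(Y)\preceq C\sigma_t^2I$, the squared norm of this difference is at most $Ct^{2\kappa-2}\E_{t,x}(f(Y)-p_0(Y))^2$. Integration against $p_t$ gives $\|v^{\bar\mu}_t-v_t\|_{L^2(p_t)}\le Ct^{\kappa-1}h^s$.

\subsection{Construction of the network}

For $x\in D_t^+$, the vectors $\E^{\bar\mu}_{t,x}Y$ and $\E^{\bar\mu}_{t,x}Z$ are computed from $(x,m_t,\sigma_t)$ by a circuit of bounded depth, with $\la\max(\sigma_J,h)^{-d}$ gates and wires. The gates are linear combinations, products, reciprocals of numbers in $[n^{-C},n^C]$, and the standard normal density and distribution function. All coefficients and intermediate values are at most $n^C$. This is clear for atomic $\bar\mu$. For piecewise polynomial $\bar\mu$, we have $m_t\ge1/2$, and the integral of a monomial times a Gaussian over a cube is a product of truncated one-dimensional Gaussian moments.

For $R\ge1$ and $0<\eta<1/2$, multiplication can be approximated within $\eta$ in $W^{1,\infty}([-R,R]^2)$ by a ReLU network of depth and size polynomial in $\log(R/\eta)$, with weights polynomial in $R/\eta$ \citep{gkp}. Each univariate gate is within any fixed power of $1/n$, in $W^{1,\infty}$, of a continuous piecewise polynomial with $O(\log n)$ pieces of degree $O(\log n)$. To obtain it, integrate Taylor approximations of the derivative. Use dyadic intervals for the reciprocal, and unit intervals within $|u|\le C\sqrt{\log n}$ for the Gaussian functions. A continuous piecewise polynomial is a sum of polynomials in clipped variables, and is evaluated by Horner's rule with the multiplication network.

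Every nonlinear gate is thus emulated in $W^{1,\infty}$, to any fixed power of $1/n$, by a network whose depth, size and logarithmic weight bound are polylogarithmic. The exact gates have first and second derivatives bounded by $n^C$, and the circuit has bounded depth. So composition increases the $W^{1,\infty}$ error by at most a factor $n^C$.

Finally, precompose with the projection onto $D_t^+$. It is an exact ReLU function of $(x,m_t,\sigma_t)$ and is $1$-Lipschitz in $x$. The resulting field $\phi^J_t$ is within $\frac12t^{\kappa-1}n^{-d}$ of $v^{\bar\mu}_t$ in $W^{1,\infty}(D_t^+)$. By Lemmas \ref{lma:basic}(ii) and \ref{lma:emp}, it satisfies \eqref{eq:class} on all of $\R^d$ with $C_L/2$, and the size constraints with $A-1$, once $C_L$ and $A$ are large. By \eqref{eq:tail} and the Cauchy--Schwarz inequality, the complement of $D_t^+$ contributes $\la n^{-2d}\int_Jt^{2\kappa-2}dt$ to $\cR_J(\phi^J)$. Since $\kappa\ge1/2$, the last integral is bounded. Both parts of the lemma follow. \qed

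\end{document}
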